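\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Z{\mathbb Z}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\fa}{\mathfrak a}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ve}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent{\em #1}\par\nopagebreak\medskip}

\begin{document}

\begin{center}
{\Large\bf The Risk of Missing a Distant Deadline\\[4pt] When Sailing in a Brownian Wind}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the model of Ciccarella, Dalang and Vinckenbosch, a sailboat travels at speed $v$ towards a target of radius $\eta\ge0$, the wind direction is a Brownian motion with speed $\sigma$, and each tack costs $c>0$ units of time. We ask how small the skipper can make the probability of missing a deadline $t$. Let $n=t/c$, and let $\ell$ be the initial distance to the target in units of $v/\sigma^2$. We prove that as $t\to\infty$, with the other parameters fixed, the logarithm of the minimal probability is
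\[
-\frac{M^2}{2\ell}\,n^2-\fa\Big(\frac M\ell\Big)^{1/3}n^{4/3}+O(n\log n),
\]
where $M=\int_0^{\pi/2}\sqrt{\sin y}\,dy$ and $-\fa$ is the largest zero of the Airy function. When $\eta>0$, this is attained by sailing past the layline by an angle slightly below $\fa(\ell/(Mn))^{2/3}$ before each tack. Reducing this margin by a fixed factor changes the second term, whereas enlarging it by a fixed factor changes the first. Under the model's rule of compulsory tacks, the same expansion holds for the minimal probability of needing more than $n$ tacks.
\end{abstract}

\section{Introduction}

A skipper who must finish within a time limit cares about the tail of the travel time. In a shifting wind, this tail is produced by tacks. Each large shift leaves the boat on a heading that no longer brings it closer to the target, and the skipper must then either pay for a tack or lose ground.

Ciccarella, Dalang and Vinckenbosch \cite{CDV}, building on the thesis \cite{LV}, have proposed a model in which this effect can be studied exactly. The wind direction is a Brownian motion on the circle, and the payoff is the {\em penalized time} $\cT=\tau+cN_\tau$, where $\tau$ is the sailing time and $N_\tau$ is the number of tacks. If tacks are free and the target has positive radius, then the boat can be certain of arriving by a fixed time \cite[Theorem 6.2]{CDV}. If $c>0$, even the finiteness of $\E(\cT)$ requires an argument, since some winds prevent the boat from arriving with finitely many tacks \cite[Appendix A]{CDV}. This is settled in \cite[Section 5]{CDV} by means of a strategy that sails a fixed angle beyond the laylines, and for which the probability of needing more than $n$ tacks has a geometric bound.

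The objective of this paper is to determine how unlikely the best skipper can make such a long race, and where that skipper should tack. The answer is a Gaussian tail, whose first two terms are explicit.

Most other work on stochastic yacht routing is numerical. Ferretti and Festa \cite{FF} and Miles and Vladimirsky \cite{MV} minimize the expected time by solving quasi-variational inequalities. The closest work to ours is that of Wang, Patnaik, Somalwar, Wu and Vladimirsky \cite{W}. They maximize the probability of meeting a deadline in a related model, and they observe in their computations that the best policy depends strongly on the deadline. We know of no asymptotic result for this criterion. For the model of \cite{CDV} with $c>0$, we know of no earlier lower bound on the tail, nor of an upper bound better than geometric.

Our tools have classical origins. Exponential supermartingales are standard in risk-sensitive control \cite{FS}. Our test functions use Langer's change of variable at a turning point \cite[Chapter 11]{Olver}. Airy functions are familiar from the study of Brownian motion near a curved barrier \cite{FSp,G}, and large deviations for the number of turns of an uncontrolled Brownian motion on a circle are computed in \cite{KCM}. The main difficulty here is that the lower bound must hold against every strategy, including those that deliberately sail away from the target.

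\head{Main results of the paper}

Fix the wind variability $\sigma>0$, the boat speed $v>0$, the tacking cost $c>0$, the target radius $\eta\ge0$ and the initial distance $r_0>\eta$ to the center of the target. For a deadline $t$, set
\[
n=\frac tc,\qquad \ell=\frac{\sigma^2(r_0-\eta)}{v},\qquad
M=\int_0^{\pi/2}\sqrt{\sin y}\,dy=1.19814\ldots
\]
(by an identity of Gauss, $M$ is the arithmetic-geometric mean of $1$ and $\sqrt2$). Let $-\fa=-2.33810\ldots$ be the largest zero of the Airy function $\Ai$, and define
\begin{equation}\label{rate}
I(n)=\frac{M^2}{2\ell}\,n^2+\fa\Big(\frac M\ell\Big)^{1/3}n^{4/3},\qquad
\alpha_n=\fa\Big(\frac{\ell}{Mn}\Big)^{2/3}.
\end{equation}
Our main result, Theorem \ref{main}, states that as $t\to\infty$,
\[
\log\,\inf_A\P\{\cT>t\}=-I(n)+O(n\log n),
\]
where the infimum is over admissible strategies. The same expansion holds for the event $\{N_\tau>n\}$, if strategies obey the rule of \cite{CDV} that makes tacking compulsory on two given half-lines.

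The second term of $I(n)$ is the reward for sailing beyond the layline. If $\eta>0$, then the expansion is attained by always tacking at the angle $\alpha_n-(\log n)/n$ past the layline. Theorem \ref{margin} describes, for $\eta>0$, the effect of using the margin $\xi\alpha_n$ instead. For $0\le\xi<1$, the second term of $I(n)$ is multiplied by $\xi$. For $\xi>1$, the {\em first} term is multiplied by $2\xi^{-3/2}-\xi^{-3}<1$. Too wide a margin is thus far more costly than too narrow a one.

Finally, for every $\eta\ge0$, the first term of $I(n)$ is attained by a single strategy that does not depend on the deadline (Theorem \ref{universal}).

\head{Organization of the paper}

Section \ref{s2} recalls the model, and Section \ref{s3} formulates the two control problems. Section \ref{s4} contains a verification lemma and the test functions. The upper and lower bounds are proved in Sections \ref{s5} and \ref{s6}. Section \ref{s7} treats other margins and the strategy that ignores the deadline.

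\section{The model}\label{s2}

\subsection{Equations of motion}

Let $b$ be the $2\pi$-periodic function equal to $\sin\theta$ on $[-\frac\pi4,\frac\pi2]$, to $1$ on $[\frac\pi2,\pi]$ and to $-\cos\theta$ on $[\pi,\frac{7\pi}4]$. Set $b_1=b$ and $b_{-1}(\theta)=b(\frac\pi2-\theta)$. Let $A_s\in\{1,-1\}$ be the tack at time $s$, and let $(R_s,\Theta_s)$ be the polar coordinates of the boat in the frame attached to the wind. The equations of \cite[Sections 2.3 and 3]{CDV} can be written
\begin{equation}\label{state}
dR_s=-v\,b_{A_s}(\Theta_s)\,ds,\qquad
d\Theta_s=-\frac{v\,b_{A_s}'(\Theta_s)}{R_s}\,ds+\sigma\,dB_s,
\end{equation}
where $B$ is a standard $(\mathcal F_s)$-Brownian motion. They hold until $\tau=\inf\{s:R_s\le\eta\}$. We have $R_0=r_0$, and the initial angle and tack are arbitrary.

From now on, time is measured in units of $\sigma^{-2}$ and length in units of $v\sigma^{-2}$. This does not affect $n$ or $\ell$, and we have
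\[
\sigma=v=1,\qquad \ell=r_0-\eta .
\]

\subsection{The folded angle}

As in \cite[Section 5]{CDV}, symmetry removes the tack from the state. Let $\theta_1=\frac{3\pi}4$, $\theta_{-1}=-\frac\pi4$ and
\[
Y_s=\tfrac{3\pi}4-\operatorname{dist}(\Theta_s,\ \theta_{A_s}+2\pi\Z)\ \in\ \cY:=[-\tfrac\pi4,\tfrac{3\pi}4].
\]
Then $b_{A_s}(\Theta_s)=b(Y_s)$. On $\cY$, we have $b(y)=\sin(y\wedge\frac\pi2)$ and $0\le b'\le1$. Since $\theta_1-\theta_{-1}=\pi$, a tack replaces $Y$ by $\frac\pi2-Y$.

The boat heads straight for the target when $Y\ge\frac\pi2$, it crosses a layline when $Y=0$, and it moves away from the target when $Y<0$. We say that a tack made at $Y=-\alpha$ has {\em margin} $\alpha$.

By Tanaka's formula, between tacks,
\begin{equation}\label{folded}
dR_s=-b(Y_s)\,ds,\qquad dY_s=-\frac{b'(Y_s)}{R_s}\,ds+dW_s+dL^-_s-dL^+_s .
\end{equation}
The processes $L^-$ and $L^+$ are continuous and nondecreasing, and they increase only when $Y=-\frac\pi4$ and $Y=\frac{3\pi}4$, respectively. Further, $dW=\pm dB$, and the sign is constant as long as there is no tack and $Y$ remains in the interior of $\cY$. Define
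\[
\cL u=-b(y)\,u_r-\frac{b'(y)}r\,u_y+\frac12u_{yy}.
\]
All our test functions will be {\em products} $u(r,y)=w(r)\psi(y)$ of two $C^1$ functions, with $\psi'$ absolutely continuous. For these, the It\^o--Tanaka formula \cite[Section 3.7]{KS} gives, between tacks,
\begin{equation}\label{ito}
du(R_s,Y_s)=\cL u\,ds+u_y\,dW_s+u_y\,(dL^-_s-dL^+_s).
\end{equation}

\section{Formulating two tail problems}\label{s3}

A {\em strategy} is an adapted, right-continuous and piecewise constant process $A$ for which \eqref{state} has a strong solution. Let $N_s$ be the number of tacks in $[0,s]$, including a possible tack at time $0$. Set
\[
S_s=N_s+s/c,\qquad \cT=\tau+cN_\tau=cS_\tau .
\]
As in \cite[Definition 3.3]{CDV}, a strategy is {\em admissible} if $\E(\cT)<\infty$.

In \cite[Section 2.3]{CDV}, the boat is required to tack when it meets a certain half-line, which in our notation is $\{Y=-\frac\pi4\}$. We say that a strategy {\em obeys the switching rule} if $Y_s>-\frac\pi4$ for all $s\in[0,\tau[$.

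\begin{dfn}
Let $Q(t)$ be the infimum of $\P\{\cT>t\}$ over all admissible strategies. Let $\widetilde Q(n)$ be the infimum of $\P\{N_\tau>n\}$ over the admissible strategies that obey the switching rule.
\end{dfn}

Every strategy that we construct obeys the switching rule, so our results on $Q(t)$ hold whether or not this rule is imposed.

\head{Threshold rules}

For $|g|\le\frac\pi8$, the rule $\Pi(g)$ is to tack at once if $Y\le g$, and afterwards to tack whenever $Y$ reaches $g$. Each such tack results in $Y\ge\frac{3\pi}8$. Therefore tacks cannot accumulate while $R$ is bounded away from $0$, and these rules can be concatenated at stopping times. Between tacks, the coefficients of \eqref{state} are locally Lipschitz in the region visited, so the motion is a strong solution.

\head{Origin of the two constants}

The following heuristic is not used in the proofs. Ignore the drift of $Y$, and give a path the weight $\exp(-\frac12\int\dot Y^2ds)$. Against $\Pi(0)$, the wind forces $n$ tacks by carrying $Y$ from $\frac\pi2$ to $0$ a total of $n$ times, before the progress $\int b(Y)\,ds$ reaches $\ell$. Then
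\[
nM\le\int\sqrt{b(Y)}\,|\dot Y|\,ds\le\Big(\ell\int\dot Y^2ds\Big)^{1/2},
\]
with equality when $|\dot Y|=\bar k\sqrt{b(Y)}$, where
\begin{equation}\label{kbar}
\bar k=Mn/\ell .
\end{equation}
This gives the first term of $I(n)$. A margin $\alpha$ replaces $M$ by $M+\alpha$, which helps the skipper. However, it also lets the wind hold $Y$ below $0$, so that the boat loses ground. This pays off for the wind when the operator $\frac12\partial_y^2-\frac12\bar k^2y$, killed at $-\alpha$, has a positive eigenvalue, that is, when $\alpha>\fa\bar k^{-2/3}=\alpha_n$.

\section{A verification lemma and test functions}\label{s4}

Let $T_\rho=\inf\{s:R_s\le\rho\}$.

\begin{lem}[Verification lemma]\label{ver}
Let $|g|\le\frac\pi8$, $\lambda>0$, $\rho>0$ and $\eta\le\rho<r$. Suppose that a product $u$ on $[\rho,\infty[\,\times[g,\frac{3\pi}4]$ satisfies $\inf u>0$ and
\[
\cL u+\frac\lambda c\,u\le0,\qquad u_y(\cdot,\tfrac{3\pi}4)\ge0,\qquad
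u(\cdot,g)\ge e^\lambda\,u(\cdot,\tfrac\pi2-g).
\]
Then under $\Pi(g)$, started at radius $r$ from any angle and tack,
\[
\E\exp(\lambda S_{T_\rho})\le e^\lambda\max_yu(r,y)\,/\inf u .
\]
\end{lem}

\begin{proof}
By \eqref{ito} and the three inequalities, $e^{\lambda S_s}u(R_s,Y_s)$, stopped at $T_\rho$, is a nonnegative local supermartingale. Its initial value is at most $e^\lambda\max_yu(r,y)$. Take expectations and let $s\to\infty$. Since $S_s\ge s/c$, this also shows that $T_\rho<\infty$ a.s.
\end{proof}

\head{Test functions}

In the rest of this section, the constants $C$ and those implied by $O(\cdot)$ are absolute. For $k\ge1$ and $y\in\cY$, set
\begin{align*}
F(y)&=\int_0^{y^+}\!\sqrt{b(w)}\,dw, & G_k(y)&=kF(y)+(-ky-\fa k^{1/3})^+,\\
\Lambda(k)&=Mk+\fa k^{1/3}, & J_k(y)&=G_k(\tfrac\pi2-y)-G_k(y).
\end{align*}
The function $G_k$ is $k$-Lipschitz, $0\le G_k\le Ck$, and $|G_k-G_{k'}|\le C|k-k'|$. Moreover,
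\begin{equation}\label{jump}
J_k(y)\le Mk+\min(ky^-,\fa k^{1/3}),\qquad\text{with equality if }y\le0 .
\end{equation}
Indeed, for $y\le0$, we have $F(\frac\pi2-y)=M+|y|$. For $0\le y\le\frac\pi2$, we have $F(\frac\pi2-y)\le M$. For $y\ge\frac\pi2$, we have $J_k(y)=-J_k(\frac\pi2-y)<0$.

We use the following properties of the Airy function \cite[Chapter 11]{Olver}. It solves $\Ai''(x)=x\Ai(x)$, its zero at $-\fa$ is simple, $0<\Ai<1$ on $]{-\fa},\infty[$, and $\Ai'<0$ on $[0,\infty[$. As $x\to\infty$, $\Ai(x)\sim(2\sqrt\pi)^{-1}x^{-1/4}\exp(-\frac23x^{3/2})$ and $\Ai'(x)/\Ai(x)\sim-\sqrt x$. Consequently, for $x>-\fa$,
\begin{equation}\label{airy}
\Big|\frac{\Ai'(x)}{\Ai(x)}\Big|\le C\Big(\frac1{x+\fa}+\sqrt{x+\fa}\Big),\qquad
\big|\log\Ai(x)+\tfrac23(x^+)^{3/2}\big|\le C+|\log(x+\fa)|.
\end{equation}

Langer's variable is
\[
\zeta(y)=\operatorname{sgn}(y)\,\Big|\frac32\int_0^y\sqrt{|b(w)|}\,dw\Big|^{2/3}
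=y\,\Big(\frac32\int_0^1\sqrt{w}\,\sqrt{\frac{b(wy)}{wy}}\,dw\Big)^{2/3}.
\]
These formulas show that $\zeta\in C^2(\cY)$, $\zeta'>0$, $\zeta\,(\zeta')^2=b$ and $\zeta(y)=y+O(|y|^3)$. Set $c_0=\frac14\min_{\cY}(\zeta')^2\in\,]0,\frac14]$. For large $k$ and small $|\ve|$, let
\[
f(y)=\Ai\big(k^{2/3}(\zeta(y)+\ve)\big),\qquad z=\zeta^{-1}(-\fa k^{-2/3}-\ve).
\]
Then $f(z)=0$, $f>0$ on $]z,\frac{3\pi}4]$, and
\begin{equation}\label{ode}
f''=k^2\big(b+\ve(\zeta')^2\big)f+\frac{\zeta''}{\zeta'}\,f'.
\end{equation}
Negative values of $\ve$ will produce supermartingales, and positive values will produce submartingales.

\begin{lem}\label{test}
There are $k_0\ge5$ and $\ve_0\in\,]0,\frac12]$ with the following property. For $k\ge k_0$ and $|\ve|\le\ve_0$, the equation $f'=kf$ has a smallest root $\gamma=\gamma(k,\ve)$ in $[z+\frac1{2k},z+\frac2k]$, and the $C^1$ function
\[
\phi(y)=\phi_{k,\ve}(y)=\begin{cases}f(\gamma)\,e^{k(y-\gamma)},&-\frac\pi4\le y\le\gamma,\\ f(y),&\gamma\le y\le\frac{3\pi}4,\end{cases}
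\]
is such that:

(a) $|\gamma|\le\frac\pi8$ and $|\gamma+\fa k^{-2/3}|\le C(|\ve|+1/k)$;

(b) $|\phi'|\le Ck\phi$ on $\cY$, $\phi'(-\frac\pi4)>0>\phi'(\frac{3\pi}4)$, and $\phi\ge\phi(\frac{3\pi}4)$ on $[\gamma,\frac{3\pi}4]$;

(c) $|\log\phi+G_k|\le C(k|\ve|+\log k)$ on $\cY$.
\end{lem}

\begin{proof}
Write $x=k^{2/3}(\zeta(y)+\ve)$, so that $x+\fa=k^{2/3}(\zeta(y)-\zeta(z))$. The zero of $\Ai$ is simple, so for $d\in\{\frac12,2\}$, we have $(f'/f)(z+d/k)\sim k/d$ as $k\to\infty$, uniformly in $\ve$. Hence $\gamma$ exists. Since $z=-\fa k^{-2/3}+O(|\ve|+k^{-2})$, (a) follows.

For $y\in[\gamma,\frac{3\pi}4]$, we have $k^{-1/3}/C\le x+\fa\le Ck^{2/3}$. The first bound in \eqref{airy} then gives $|\phi'|\le Ck\phi$. The signs of $\phi'$ at the endpoints are clear. As $\Ai$ is concave on $[-\fa,0]$ and decreasing afterwards, the minimum of $\phi$ over $[\gamma,\frac{3\pi}4]$ is attained at an endpoint. For large $k$, $\phi(\gamma)\ge k^{-1/3}/C$, while $\phi(\frac{3\pi}4)\le e^{-k/C}$. This proves (b).

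For $y\ge\gamma$, the second bound in \eqref{airy} gives
\[
\log\phi(y)=-\tfrac23k\big((\zeta(y)+\ve)^+\big)^{3/2}+O(\log k)=-kF(y)+O(k|\ve|+\log k).
\]
For $y<\gamma$, we have $0\le F(\gamma)-F(y)\le\gamma^+\le C(|\ve|+1/k)$. Therefore, on all of $\cY$,
\[
\log\phi(y)=-kF(y)-k(\gamma-y)^++O(k|\ve|+\log k),
\]
and (c) follows from (a).
\end{proof}

\section{Upper bound on the probability of being late}\label{s5}

The first three results of this section hold for any initial angle and tack, and their constants depend only on $c$.

\head{Tacking near the laylines}

\begin{prop}\label{stage}
There are constants $K_1,K_2$ with the following property. Let $\rho>0$, $\eta\le\rho<r$, $p=1+1/\rho$, $k\ge K_2p$ and $\gamma=\gamma(k,-K_1p/k)$. Suppose that
\begin{equation}\label{lamcond}
\gamma\le g\le\tfrac\pi8\qquad\text{and}\qquad 0<\lambda\le J_k(g)-K_2(p+\log k).
\end{equation}
Then under $\Pi(g)$, started at radius $r$,
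\[
\log\E\exp(\lambda S_{T_\rho})\le\tfrac12k^2(r-\rho)+K_2k .
\]
If $g=\gamma$, then $J_k(g)$ may be replaced by $\Lambda(k)$ in \eqref{lamcond}.
\end{prop}

\begin{proof}
We choose $K_1$ first. Then we take $K_2$ large, and in particular so that Lemma \ref{test} applies to $\phi=\phi_{k,\ve}$ with $\ve=-K_1p/k$. By \eqref{jump}, $\lambda\le\Lambda(k)\le2k$. For a function $\psi$ of $y$, we have $(\cL+\lambda/c)(e^{k^2r/2}\psi)=e^{k^2r/2}\,\mathcal G\psi$, where
\[
\mathcal G\psi=\frac12\psi''-\frac{b'}r\,\psi'+\Big(\frac\lambda c-\frac12k^2b\Big)\psi .
\]
By \eqref{ode} and Lemma \ref{test}(b), on $[\rho,\infty[\,\times[\gamma,\frac{3\pi}4]$,
\[
\mathcal G\phi\le(-2c_0K_1pk+Cpk)\,\phi\le-k\phi,
\]
provided that $K_1$ is large enough.

To correct the derivative at $\frac{3\pi}4$, let
\[
\chi(y)=\frac2k\,|\phi'(\tfrac{3\pi}4)|\,e^{k(y-3\pi/4)/2}.
\]
Then $(\phi+\chi)'(\frac{3\pi}4)=0$. By Lemma \ref{test}(b), $\chi(y)\le Ce^{k(y-3\pi/4)/2}\phi(y)$ for $y\ge\gamma$. Since $b'\chi'\ge0$,
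\[
\mathcal G\chi\le\big(\tfrac18k^2-\tfrac12k^2b+2k/c\big)\chi .
\]
For large $k$, this is negative when $y\ge\frac\pi2$, and it is at most $Ck^2e^{-k\pi/8}\phi\le k\phi$ when $\gamma\le y\le\frac\pi2$. Thus $u=e^{k^2r/2}(\phi+\chi)$ satisfies the first two inequalities of Lemma \ref{ver}.

By Lemma \ref{test}(c), $|\log(\phi+\chi)+G_k|\le C(p+\log k)$ on $[\gamma,\frac{3\pi}4]$. The third inequality of Lemma \ref{ver} therefore holds whenever $\lambda\le J_k(g)-C(p+\log k)$. Also, $|\log(\phi+\chi)|\le Ck$, so that lemma gives the stated bound.

Finally, $J_k$ is $2k$-Lipschitz and $J_k(-\fa k^{-2/3})=\Lambda(k)$. Hence $J_k(\gamma)\ge\Lambda(k)-Cp$ by Lemma \ref{test}(a), which gives the last assertion.
\end{proof}

\head{The final approach to a point target}

\begin{lem}\label{zigzag}
Let $\eta=0<\rho<r$ and $\lambda\ge1$. Under $\Pi(\frac\pi8)$, started at radius $r$,
\[
\log\E\exp(\lambda S_{T_\rho})\le C\lambda\big(1+\log(r/\rho)+\lambda r\big).
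\]
\end{lem}

\begin{proof}
Let $u(r,y)=r^{K\lambda}\exp(K\lambda^2r+\lambda(\frac{3\pi}4-y)^2)$. For $y\ge\frac\pi8$, we have $b(y)>\frac13$, so
\[
\cL u/u+\lambda/c\le(C-K/3)(\lambda/r+\lambda^2),
\]
with $C$ independent of $K$. Take $K=3C$. We have $u_y(\cdot,\frac{3\pi}4)=0$ and $u(\cdot,\frac\pi8)=e^{\lambda\pi^2/4}u(\cdot,\frac{3\pi}8)$, so Lemma \ref{ver} applies.
\end{proof}

The next lemma uses the idea of \cite[Section 5]{CDV} that a calm spell lets the boat finish with one more tack. We apply it at a shrinking sequence of distances, at which calm spells become overwhelmingly likely.

\begin{lem}\label{end}
Let $\eta=0$. For each initial radius $r\le1$, there is a strategy, built from threshold rules, such that for all $\lambda\ge2$,
\[
\log\E\exp(\lambda S_\tau)\le C(\lambda^2r+\lambda\log\lambda).
\]
\end{lem}

\begin{proof}
The strategy consists of cycles $j=1,2,\dots$ Let $\rho_j=2^{-j}r$. In cycle $j$, the boat first follows $\Pi(\frac\pi8)$ until $R\le\rho_j$. If $R\le\rho_j$ already, it only makes the immediate tack that this rule may prescribe. It then makes an {\em attempt}: it follows $\Pi(-\frac\pi8)$ until either it arrives, or $B$ has moved by $\frac\pi{16}$ from its value at the start of the attempt.

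An attempt starts with $R\le\rho_j$ and $Y>\frac\pi8$. While it lasts, all increments of $B$ are less than $\frac\pi8$ in absolute value. It has at most three phases.

\smallskip
{\em Until $Y=\frac\pi8$.} The radius decreases at speed at least $\frac13$, so this phase lasts at most $3\rho_j$.

\smallskip
{\em From then until $Y=-\frac\pi8$.} The drift of $Y$ is nonpositive, so $Y\le\frac\pi4$ and $b'(Y)\ge2^{-1/2}$. After time $s$ in this phase, $R\le\rho_j+s$, and therefore
\[
-\tfrac\pi8\le Y\le\tfrac\pi4-2^{-1/2}\log(1+s/\rho_j).
\]
It follows that $s\le5\rho_j$ and $R\le6\rho_j$.

\smallskip
{\em After the tack.} Now $Y$ starts from $\frac{5\pi}8$. It has no drift in $]\frac\pi2,\frac{3\pi}4[$, so it remains in this interval. The radius decreases at speed $1$, and this phase lasts at most $6\rho_j$.

\smallskip
Thus the attempt contains at most one tack, lasts at most $14\rho_j$, and ends with $R\le6\rho_j=12\rho_{j+1}$. Given the past at its start, it ends without arrival with probability at most
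\[
\P\Big\{\sup_{s\le14\rho_j}|B_s|\ge\frac\pi{16}\Big\}
\le2\exp\Big(-\frac{(\pi/16)^2}{28\rho_j}\Big)\le2\exp(-2^j/1000).
\]
In particular, the number of cycles is a.s.\ finite. By Lemma \ref{zigzag}, the first part of cycle $j$ contributes a conditional factor of at most $\exp(C\lambda+C\lambda^2\rho_j)$ to the exponential moment. The attempt increases $S$ by at most $1+14/c$. Decompose according to the cycle $j$ in which the boat arrives, and use, for $j\ge2$, that attempt $j-1$ has failed. This gives
\[
\E\exp(\lambda S_\tau)\le2e^{C\lambda^2r}\sum_{j\ge1}\exp\big(C\lambda j-2^{j-1}/1000\big).
\]
Since $\sup_{j\ge1}[(C\lambda+1)j-2^{j-1}/1000]\le C'\lambda\log\lambda$, the lemma follows.
\end{proof}

\head{Assembling the strategy}

From now on, asymptotic statements refer to $n=t/c\to\infty$. Constants implied by $O(\cdot)$ may depend on $c$, $\eta$ and $\ell$, but not on the initial angle and tack.

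\begin{prop}\label{upper}
Let $\eta\ge0$. For each large $t$, there is an admissible strategy that obeys the switching rule and satisfies
\[
\log\P\{\cT>t\}\le-I(n)+O(n\log n).
\]
If $\eta>0$, one can take the strategy $\Pi(-\alpha_n+(\log n)/n)$.
\end{prop}

\begin{proof}
Let $k=\bar k$ be as in \eqref{kbar}, so that $n\Lambda(k)-\frac12k^2\ell=I(n)$. Since $\P\{\cT>t\}\le e^{-\lambda n}\,\E\exp(\lambda S_\tau)$, it suffices to find a strategy and a number $\lambda$ such that
\begin{equation}\label{goal}
\lambda=\Lambda(k)-O(\log k),\qquad \log\E\exp(\lambda S_\tau)\le\tfrac12k^2\ell+O(k\log k).
\end{equation}
Admissibility then follows from the second bound.

\smallskip
{\bf Case 1:} $\eta>0$. Apply Proposition \ref{stage} with $\rho=\eta$ and $g=-\alpha_n+(\log n)/n$. By Lemma \ref{test}(a), $\gamma=-\alpha_n+O(1/n)$, so $\gamma\le g\le0$ for large $n$. By \eqref{jump}, $J_k(g)=\Lambda(k)-O(\log n)$. This gives \eqref{goal}.

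\smallskip
{\bf Case 2:} $\eta=0$. Let $r_j=2^{-j}\ell$, and choose $j^*$ so that $1/k\le r_{j^*}<2/k$. For $1\le j\le j^*$, set
\[
p_j=1+1/r_j\le2k,\qquad k_j=k+K_2p_j\le(1+2K_2)k .
\]
Between the times $T_{r_{j-1}}$ and $T_{r_j}$, use the rule $\Pi(\gamma(k_j,-K_1p_j/k_j))$. After $T_{r_{j^*}}$, use the strategy of Lemma \ref{end}. Let $\lambda=\Lambda(k)-K_2\log((1+2K_2)k)$. Since $M\ge1$, we have $\lambda\le\Lambda(k_j)-K_2(p_j+\log k_j)$.

By Proposition \ref{stage} and the strong Markov property, stage $j$ contributes at most
\[
\tfrac12k_j^2r_j+K_2k_j=\tfrac12k^2r_j+O(k)
\]
to $\log\E\exp(\lambda S_\tau)$. Here we used $r_{j-1}-r_j=r_j$ and $p_jr_j\le1+\ell$. There are $O(\log k)$ stages, and $\sum_{j\ge1}r_j\le\ell$. The final approach contributes $O(k\log k)$. This gives \eqref{goal}.
\end{proof}

\section{Lower bound on the probability of being late}\label{s6}

A lower bound on exponential moments does not by itself bound the tail from below. A skipper may also waste tacks, or give up ground, and the relevant value of $k$ then changes during the race. We therefore divide the race into short rounds, and recompute $k$ at the start of each round from the remaining distance and the remaining number of tacks.

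We treat two cases together:
\begin{enumerate}
\item[(A)] the admissible strategy is arbitrary, and $(H,h)=(M,\fa)$;
\item[(B)] all tacks of the admissible strategy at positive times have margin at most $\alpha$, where $0\le\alpha\le\frac\pi8$, and $(H,h)=(M+\alpha,0)$.
\end{enumerate}
Set $\Gamma(k)=Hk+hk^{1/3}$. By \eqref{jump}, in both cases,
\begin{equation}\label{tack}
J_k(Y_{s-})\le\Gamma(k)\qquad\text{for all $k\ge1$ and every tacking time $s>0$.}
\end{equation}
On $[1,\infty[$, $\Gamma$ is concave, $1\le\Gamma'\le2$ and $\Gamma(k)\ge k\Gamma'(k)$.

\head{Description of the rounds}

The construction uses four absolute constants. We will fix $\beta\ge1$ and $D\ge1$ in the proof of Lemma \ref{round}. Given these, choose $m_0\ge\max(D,16\beta)$ and $k_*\ge k_0$ so that
\begin{equation}\label{small}
\beta^2\Big(\frac1{m_0}+\frac{\log k_*}{k_*}\Big)\le\ve_0 .
\end{equation}
Define $m_{j+1}=m_j+1+D/m_j$. Then $1\le m_{j+1}-m_j\le2$ and $j\le m_j=j+O(\log j)$.

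Let $N'_s$ be the number of tacks in $]0,s]$, and let $X_s=R_s-\eta$. As long as the number $j=\lfloor n\rfloor+1-N'_s$ is nonnegative, we define the {\em state} at time $s$ to be $(x,m,y)=(X_s,m_j,Y_s)$. For $x>0$, set
\[
\Psi(x,m)=\max_{k\ge k_*}\big[m\Gamma(k)-\tfrac12k^2x\big],
\]
let $\kappa=\kappa(x,m)$ be the unique maximizer, and define
\[
U(x,m,y)=\exp\big(-\Psi(x,m)-G_{\kappa}(y)\big).
\]
The first-order condition gives
\begin{equation}\label{foc}
x\kappa\ge m\Gamma'(\kappa)\ge m,\qquad\text{and}\qquad x\kappa=m\Gamma'(\kappa)\ \text{ if }\kappa>k_*.
\end{equation}
Since $\Gamma'$ is nonincreasing, $\log(k/\Gamma'(k))$ grows at least as fast as $\log k$. Hence $\log\kappa$ is a $1$-Lipschitz function of $\log(m/x)$. We also have
\begin{equation}\label{Ubound}
U\le e^{k_*^2x/2},\qquad\text{and}\qquad U\le e^{-m\Gamma(\kappa)/2}\le e^{-\kappa/2}\ \text{ if }\kappa>k_*.
\end{equation}

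A {\em round} that starts in the state $(x,m,y)$, with $j\ge1$, ends at the next tack or after time $\beta/\kappa(x,m)$, whichever comes first. If it ends with a tack, its final state is the one after the tack. The first round starts at time $0$, and each further round starts when the previous one ends. By \eqref{foc}, throughout a round,
\begin{equation}\label{move}
|X-x|\le\beta/\kappa\le\beta x/m\le x/2 .
\end{equation}
In particular, the boat does not reach the target during a round.

\begin{lem}\label{round}
The constants $\beta$ and $D$ can be chosen so that the following holds. Consider a round that goes from $(x,m,y)$ to $(x',m',y')$, and write $k=\kappa(x,m)$. Let $\Delta=1$ if the round ends with a tack, and $\Delta=0$ otherwise. Then, conditionally on the past at the start of the round,
\[
\E\big[k^{D\Delta}\,U(x',m',y')\big]\ge U(x,m,y).
\]
\end{lem}

\begin{proof}
In this proof, the constants $C$ and $C_1$ are absolute. They do not depend on $\beta$, $D$, $m_0$ or $k_*$. Set
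\[
q=k/m+\log k\ge1,\qquad \ve=\beta^2q/k,\qquad \phi=\phi_{k,\ve}.
\]
By \eqref{small}, $\ve\le\ve_0$. Measure time from the start of the round, let $\varrho$ be its duration, and let $y'_-=Y_{\varrho-}$.

\smallskip
{\bf Step 1: a submartingale for fixed $k$.} Let $u=e^{k^2(r-\eta)/2}\phi$. By \eqref{foc} and \eqref{move}, $1/R\le2/x\le2k/m\le2q$ during the round. When $Y>\gamma$, \eqref{ode} and Lemma \ref{test}(b) give
\[
\frac{\cL u}u=\frac12k^2\ve(\zeta')^2+\Big(\frac{\zeta''}{2\zeta'}-\frac{b'}R\Big)\frac{\phi'}\phi
\ge2c_0\beta^2kq-Ckq\ge c_0\beta^2kq,
\]
provided that $\beta$ is large enough. When $Y<\gamma$, we have $b\le\frac12$, so
\[
\frac{\cL u}u=\frac12k^2(1-b)-\frac{kb'}R\ge\frac{k^2}4-\frac{2k^2}m\ge\frac{k^2}8\ge c_0k^2\ve=c_0\beta^2kq .
\]
The boundary terms in \eqref{ito} are nonnegative by Lemma \ref{test}(b), and all quantities are bounded during the round. Therefore $\E(V)\ge1$, where
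\[
V=\exp\big(\tfrac12k^2(x'-x)-c_0\beta^2kq\varrho\big)\,\phi(y'_-)/\phi(y).
\]

{\bf Step 2: the cost of updating $k$.} Let $k'=\kappa(x',m')$. We have $|m'-m|\le2$ and \eqref{move}, so the Lipschitz property of $\log\kappa$ gives $|k'-k|\le C\beta k/m$. Let $\Xi(w)=m'\Gamma(w)-\frac12w^2x'$. By concavity,
\[
\Psi(x',m')=\Xi(k')\le\Xi(k)+\Xi'(k)(k'-k).
\]
The number $\Xi'(k)$ differs from $m\Gamma'(k)-kx$ by at most $4+\beta$. Also, $(m\Gamma'(k)-kx)(k'-k)\le0$, because $k$ is the maximizer over $[k_*,\infty[$ and $k'\ge k_*$. Hence $\Psi(x',m')\le\Xi(k)+C\beta^2q$. Since $|G_{k'}-G_k|\le C\beta q$, we obtain
\[
\log U(x',m',y')\ge-m'\Gamma(k)+\tfrac12k^2x'-G_k(y')-C\beta^2q .
\]

{\bf Step 3: paying for this cost.} If $\Delta=0$, then $m'=m$ and $y'=y'_-$. If $\Delta=1$, then $m'\le m-1-D/m$, and $G_k(y')\le G_k(y'_-)+\Gamma(k)$ by \eqref{tack}. Since $\Gamma(k)\ge k$, in both cases
\[
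\log U(x',m',y')\ge-m\Gamma(k)+\tfrac12k^2x'-G_k(y'_-)+\Delta Dk/m-C\beta^2q .
\]
On the other hand, $\log U(x,m,y)=-m\Gamma(k)+\frac12k^2x-G_k(y)$. By Lemma \ref{test}(c), $|\log\phi+G_k|\le C\beta^2q$. It follows that
\[
\log\frac{U(x',m',y')}{U(x,m,y)}\ge\log V+c_0\beta^2kq\varrho+\Delta Dk/m-C_1\beta^2q .
\]
Fix $\beta\ge C_1/c_0$ large enough for Step 1, with $C_1\ge1$, and set $D=C_1\beta^2$. If $\Delta=0$, then $\varrho=\beta/k$, and the last three terms have a nonnegative sum. If $\Delta=1$, their sum is at least $D(k/m-q)=-D\log k$. Thus $k^{D\Delta}U(x',m',y')\ge V\,U(x,m,y)$, and Step 1 completes the proof.
\end{proof}

\head{From one round to the whole race}

\begin{prop}\label{lower}
Let $\eta\ge0$. In cases (A) and (B),
\[
\log\P\{\cT>t\}\ge-\frac{H^2}{2\ell}\,n^2-h\Big(\frac H\ell\Big)^{1/3}n^{4/3}-O(n\log n),
\]
uniformly in the strategy and in $\alpha$. If the strategy obeys the switching rule, the same bound holds for $\log\P\{N_\tau>n\}$.
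\end{prop}

\begin{proof}
Let $U_0$ be the initial value of $U$. Initially, $x=\ell$ and $m=n+O(\log n)$. By \eqref{foc}, $\kappa\ge m/\ell>k_*$ for large $n$, and then $\kappa=m\Gamma'(\kappa)/\ell=Hn/\ell+O(n^{1/3})$. Therefore
\begin{equation}\label{U0}
-\log U_0\le\frac{H^2m^2}{2\ell}+mh\kappa^{1/3}+C\kappa
=\frac{H^2}{2\ell}\,n^2+h\Big(\frac H\ell\Big)^{1/3}n^{4/3}+O(n\log n).
\end{equation}

Stop at the end of the first round after which one of the following holds:
\[
\text{(i) } j=0;\qquad\text{(ii) the elapsed time exceeds $t$};\qquad\text{(iii) }\kappa>n^3 .
\]
Every round that is played has $k\le n^3$, so it ends with a tack or lasts at least $\beta n^{-3}$. The number of rounds is therefore bounded. By Lemma \ref{round}, the values of $n^{3DN'}U$ at the ends of the rounds form a submartingale. Hence the value $U_{\rm f}$ of $U$ at the stopping time satisfies
\begin{equation}\label{os}
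U_0\le n^{3D(n+1)}\,\E(U_{\rm f}).
\end{equation}
In case (iii), $U_{\rm f}\le e^{-n^3/2}$ by \eqref{Ubound}. In cases (i) and (ii), the boat has not yet arrived, and so $\cT>t$. Moreover, $x\le\ell+t+\beta$, so $U_{\rm f}\le e^{O(n)}$ by \eqref{Ubound}. Thus
\[
\E(U_{\rm f})\le e^{O(n)}\,\P\{\cT>t\}+e^{-n^3/2}.
\]
With \eqref{U0} and \eqref{os}, this proves the first assertion.

For the second assertion, let $t'$ be arbitrary, and replace (ii) by the two conditions
\[
\text{(ii$'$) the elapsed time exceeds $t'$};\qquad\text{(ii$''$) }\kappa=k_*.
\]
Then \eqref{os} still holds. Every round that is played starts with $\kappa>k_*$, hence with $x\le2m$ by \eqref{foc}. By \eqref{move} and \eqref{Ubound}, $U_{\rm f}\le e^{O(n)}$, uniformly in $t'$. Case (ii$'$) has probability at most $\P\{\tau>t'\}$, and in case (i) we have $N_\tau>n$.

In case (ii$''$), \eqref{foc} gives $x\ge m/k_*$. During the next $s=m/(2k_*)$ units of time, $X\ge s$. So the boat does not arrive, and the drift in \eqref{state} moves $\Theta$ by at most $1$. With conditional probability at least $e^{-Cm}\ge e^{-O(n)}$, $B$ increases by more than $2\pi m+1$ during this time. Then $\Theta$ increases by more than $2\pi j$. Under the switching rule, each increase of more than $2\pi$ contains a tack, so $N_\tau>n$. Altogether,
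\[
\E(U_{\rm f})\le e^{O(n)}\big(\P\{N_\tau>n\}+\P\{\tau>t'\}\big)+e^{-n^3/2}.
\]
Insert this in \eqref{os} and let $t'\to\infty$.
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Fix $\sigma,v,c>0$ and $r_0>\eta\ge0$, and let $I$ be given by \eqref{rate}. As $n=t/c\to\infty$, uniformly in the initial angle and tack,
\[
\log Q(t)=-I(n)+O(n\log n)\qquad\text{and}\qquad\log\widetilde Q(n)=-I(n)+O(n\log n).
\]
If $\eta>0$, both expansions are attained by $\Pi(-\alpha_n+(\log n)/n)$.
\end{thm}

\begin{proof}
The lower bounds are case (A) of Proposition \ref{lower}. The upper bounds follow from Proposition \ref{upper}, since $\{N_\tau>n\}\subset\{\cT>t\}$.
\end{proof}

\section{Choosing the margin}\label{s7}

\subsection{Margins that are too narrow or too wide}

\begin{thm}\label{margin}
Fix $\eta>0$, the initial state and $\xi\ge0$. As $n=t/c\to\infty$, the strategy $\Pi(-\xi\alpha_n)$ satisfies:

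(a) if $\xi<1$, then
\[
\log\P\{\cT>t\}=-\frac{M^2}{2\ell}\,n^2-\xi\,\fa\Big(\frac M\ell\Big)^{1/3}n^{4/3}+O(n\log n);
\]

(b) if $\xi>1$, then
\[
\log\P\{\cT>t\}=-\big(2\xi^{-3/2}-\xi^{-3}+o(1)\big)\,\frac{M^2}{2\ell}\,n^2 .
\]
The lower bound in (a) holds for every $\eta\ge0$ and every admissible strategy whose tacks at positive times have margin at most $\xi\alpha_n$.
\end{thm}

\begin{proof}
Let $\alpha=\xi\alpha_n$.

(a) The lower bound is case (B) of Proposition \ref{lower}, because
\[
\frac{(M+\alpha)^2}{2\ell}\,n^2=\frac{M^2}{2\ell}\,n^2+\xi\,\fa\Big(\frac M\ell\Big)^{1/3}n^{4/3}+O(n^{2/3}).
\]
For the upper bound, apply Proposition \ref{stage} with $\rho=\eta$, $k=\bar k$ and $g=-\alpha$. We have $g\ge\gamma$ for large $n$, and $J_k(g)=Mk+\xi\fa k^{1/3}$. Markov's inequality gives the claim.

(b) Let $\hat k=\xi^{-3/2}\bar k$, so that $\alpha=\fa\hat k^{-2/3}$. For fixed $\nu\in\,]0,1[$ and $k=\nu\hat k$, we have $-\alpha\ge\gamma$ for large $n$, and $J_k(-\alpha)\ge Mk$. Proposition \ref{stage} shows that the strategy is admissible and that
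\[
\log\P\{\cT>t\}\le-Mkn+\tfrac12k^2\ell+O(n\log n).
\]
Dividing by $n^2$ and letting $n\to\infty$, then $\nu\uparrow1$, we obtain the upper bound.

For the lower bound, we first let the wind push the boat back to the distance $\ell'=\xi^{3/2}\ell$ from the target. Fix $\nu>1$, and let $f$ and $z$ correspond to $k=\nu\hat k$ and $\ve=1/k$. For large $n$, $z=-\nu^{-2/3}\alpha+O(1/n)>-\alpha$. Let $\psi=f^\nu$ on $[z,\frac{3\pi}4]$ and $\psi=0$ on $[-\frac\pi4,z]$. Since $\nu>1$, $\psi$ is $C^1$ and $\psi'$ is absolutely continuous. Set $u=e^{\nu k^2(r-\eta)/2}\psi$ and $w=f'/f$. By \eqref{ode}, for $y>z$ and $r\ge\eta$,
\[
\frac{\cL u}u=\frac\nu2\,k(\zeta')^2+\frac{\nu(\nu-1)}2\,w^2+\nu\Big(\frac{\zeta''}{2\zeta'}-\frac{b'}r\Big)w .
\]
The sum of the last two terms is bounded below by a constant that does not depend on $k$. Hence $\cL u\ge0$ for large $n$. Further, $\psi'(\frac{3\pi}4)<0$, and $u$ vanishes just before each tack. So $u(R,Y)$, stopped when $X$ leaves $]0,\ell'[$, is a bounded submartingale.

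Let $P$ be the probability that $X$ leaves through $\ell'$. Since $\psi\le1$,
\[
e^{\nu k^2\ell/2}\,\psi(Y_0)\le1+e^{\nu k^2\ell'/2}\,P .
\]
For large $n$, a negative initial value of $Y$ triggers an immediate tack. So $Y_0\ge0$, and $\psi(Y_0)\ge e^{-O(n)}$ by Lemma \ref{test}(a) and (c). It follows that $\log P\ge-\frac12\nu^3\hat k^2(\ell'-\ell)-O(n)$.

Now use the strong Markov property, and Proposition \ref{lower} with $\ell'$ in place of $\ell$:
\begin{align*}
\log\P\{\cT>t\}&\ge\log P-\frac{M^2}{2\ell'}\,n^2-o(n^2)\\
&\ge-\big(\nu^3\xi^{-3}(\xi^{3/2}-1)+\xi^{-3/2}+o(1)\big)\,\frac{M^2}{2\ell}\,n^2 .
\end{align*}
Letting $\nu\downarrow1$ completes the proof.
\end{proof}

\subsection{A strategy that does not depend on the deadline}

\begin{thm}\label{universal}
Fix $\sigma,v,c>0$ and $r_0>\eta\ge0$. There is an admissible strategy, which obeys the switching rule and does not depend on $n$, such that
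\[
\lim_{n\to\infty}\frac{\log\P\{\cT>cn\}}{n^2}=\lim_{n\to\infty}\frac{\log\P\{N_\tau>n\}}{n^2}=-\frac{M^2}{2\ell}.
\]
If $\eta>0$, one can take $\Pi(0)$, which tacks exactly on the laylines.
\end{thm}

\begin{proof}
By Proposition \ref{lower}, only the upper bound for $\P\{\cT>cn\}=\P\{S_\tau>n\}$ is needed. For $\eta>0$, this is Theorem \ref{margin}(a) with $\xi=0$.

Let $\eta=0$ and $0<\delta<\min(1,\ell)$. Follow $\Pi(0)$ until
\[
T=\inf\{s:R_s\le\delta(1+S_s)^{-1/4}\},
\]
and then use the strategy of Lemma \ref{end}. Let $\rho=\delta(1+n)^{-1/4}$. If $S_{T_\rho}\le n$ under $\Pi(0)$, then $T\le T_\rho$ and $S_T\le n$. Apply Proposition \ref{stage} with this $\rho$ and with $k=\bar k$. Here $p=O(n^{1/4})$, so $\gamma=-\alpha_n+O(n^{-3/4})<0$ for large $n$. We may therefore take $g=0$ and $\lambda=M\bar k-O(n^{1/4})$. By Markov's inequality, $T<\infty$ and $R_T>0$ a.s., and
\begin{equation}\label{first}
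\log\P\{S_T>n\}\le-\frac{M^2}{2\ell}\,n^2+O(n^{5/4}).
\end{equation}

Let $S'=S_\tau-S_T$, and let $C$ be the constant of Lemma \ref{end}. For fixed $d\in\,]0,1]$, Markov's inequality with $\lambda=w/(2Cd)$ shows that on $\{R_T\le d\}$,
\begin{equation}\label{second}
\P\{S'>w\mid\mathcal F_T\}\le\exp\Big(-\frac{w^2}{4Cd}+o(w^2)\Big),\qquad w\to\infty,
\end{equation}
with a deterministic error term. For $\ve\in\,]0,\frac12[$,
\[
\P\{S_\tau>n\}\le\P\{S_T>(1-\ve)n\}+\P\{S'>n/2\}+\P\{S_T>n/2,\ S'>\ve n\}.
\]
The first term is controlled by \eqref{first}. Fix $\delta$ so small that $1/(16C\delta)>M^2/(2\ell)$. By \eqref{second} with $d=\delta$, the second term is at most $\exp(-M^2n^2/(2\ell))$ for large $n$. On $\{S_T>n/2\}$, we have $R_T\le\delta(1+n/2)^{-1/4}$, which tends to $0$. So \eqref{second} applies to the third term with $d$ as small as we wish, and this term satisfies the same bound. Letting $\ve\downarrow0$ completes the proof.
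\end{proof}

\section{Conclusion and future work}

In the model of \cite{CDV} with a positive tacking cost, no strategy is certain to meet a deadline, but the risk can be given a Gaussian tail. To first order, when the target has positive radius, it suffices to tack on the laylines. The second order is gained by sailing past them by an angle of order $t^{-2/3}$, up to a critical margin at which the wind can cheaply drive the boat backwards.

These results concern very small probabilities, and they do not describe the best strategy for deadlines close to the mean travel time, which is the regime computed in \cite{W}. Several questions remain open. We have not identified the term of order $n\log n$, which may distinguish a point target from a disc. Theorem \ref{margin} does not cover $\xi=1$. We also do not know whether a strategy that ignores the deadline can attain the second term of $I(n)$.

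\end{document}
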